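# The largest gain of pruning by isomorphism over variable branching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study by how much isomorphism pruning can shrink a branch-and-bound tree for a (0, 1) integer linear program with $n$ variables and symmetry group $G$. The comparison is with the smallest tree that uses only LP bounds and branching on variables. The gain is at most $\sum_{i\le\lambda}\binom ni$, where $\lambda$ is the length of a longest chain of coordinate faces of the permutation polytope of $G$. This bound allows isomorphism inequalities and any choice of branching variables. For every nontrivial $G$ permuting the $p$ columns of an $m\times p$ array of variables, with $m$ at least a constant times $p^6$, we construct a program and a numbering of its variables for which Margot's algorithm attains the exponent $\lambda$. For the symmetric group and fixed $p$, the largest gain is thus $\Theta(m^{(p-1)^2})$. We also give programs with $|G|<n$ for which the pruned tree has polynomial size, whereas variable branching without symmetry needs $2^{\Omega(n/\log n)}$ leaves.

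**Key words.** branch-and-bound – isomorphism pruning – lower bounds – permutation polytope

## 1. Introduction

Consider an integer linear program (ILP)

$$\min\{c^Tx \mid Ax\ge b,\ x\in\{0,1\}^n\}. \tag{1}$$

Its symmetry group $G$ consists of the permutations of the variables that fix $c$ and map the set of constraints to itself. The algorithm of Margot [13] discards a node of the enumeration tree unless the variables fixed to 1 form the representative of their orbit. It also uses $G$ to set variables to 0 and to generate cuts, called isomorphism inequalities.

How much can this save? Define the *gain* of the algorithm as the number of leaves of a smallest tree that branches on variables and ignores the symmetry, divided by the number of leaves of the pruned tree. A subproblem has at most $|G|$ isomorphic copies, so one might expect a gain of at most about $|G|$. We show that the gain can be far larger, and that it is governed by another invariant of the group.

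Choose pairs $(u,v)$ one after the other, each time deleting from $G$ all remaining permutations that send $u$ to $v$. Each step must delete something, and some permutation must survive. The *elimination number* $\lambda=\lambda(G)$ is the largest possible number of steps. Our results are the following.

(i) The gain is at most $\sum_{i\le\lambda}\binom ni$ (Theorem 1). The same bound holds for every refinement of the method that branches on variables and draws its reductions from lexicographic comparisons along the branching sequence.

(ii) Let a nontrivial group $G$ permute the $p$ columns of an $m\times p$ array of variables, where $m\ge c_0p^6$ for an absolute constant $c_0$. The largest gain, over all ILPs with this group and all numberings of the variables, lies between

$$\frac16\Big(\frac{m}{2\lambda}\Big)^{\lambda}\qquad\text{and}\qquad\Big(\frac{epm}{\lambda}\Big)^{\lambda}$$

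(Theorem 2 and Corollary 1). The lower bound needs no cuts. For the group of $p$ identical machines, $\lambda=(p-1)^2$.

(iii) For infinitely many $k$ there is an ILP of polynomial size, with $O(k\log k)$ variables and a group of order $k$, whose pruned tree has polynomial size and whose gain is $2^{\Omega(k)}$ (Theorem 3).

The branching rule of [13] was relaxed in [14] and made arbitrary by Ostrowski [15]. Van Doornmalen and Hojny [4, Section 3.1] derive this general form of pruning, as well as orbital fixing [16], from lexicographic constraints attached to the nodes. We use those constraints as our model. By (i) and (ii), no refinement within this model improves on the exponent that the original algorithm already reaches.

Exponential savings from symmetry are well known. Jeroslow's example [9] gives one, with a group of order $n!$. For resolution with a symmetry rule, see [10], [18], and the recent work of Gaevoy [7] on symmetries that move few variables. In resolution, a global symmetry group saves at most a factor of its order, since one can write down all images of a proof. To our knowledge, the largest gain for a given group has not been determined before for branch-and-bound. Our lower bounds use random paths in the manner of the Prover–Delayer games of [17], [2]. The example in (iii) is related to the separations of tree-like from general resolution in [1], [3], and its adversary adapts that of Llewellyn, Tovey and Trick [11].

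Section 2 defines the trees being compared, and Section 3 proves the upper bound. Sections 4 and 5 contain the two constructions. Section 6 shows what changes with general disjunctions or with static symmetry-breaking inequalities.

We need a little notation. For $x\in\mathbb R^n$ and $g\in G$, the *image* $x^g$ is given by $x^g_j=x_{g(j)}$, so that $(x^g)^h=x^{gh}$. Sets are identified with their characteristic vectors. A *word* is a finite sequence of 0's and 1's, and words of equal length are compared by the lexicographic order $\preceq$. For a word $y$ of length $t\le n$ and $x\in[0,1]^n$, put

$$d(x,y)=\sum_{i\le t,\ y_i=0}x_i+\sum_{i\le t,\ y_i=1}(1-x_i).$$

Logarithms have base 2. We write $\binom n{\le k}=\sum_{i\le k}\binom ni$, and use the standard estimates $\binom n{\le k}\le(en/k)^k$ for $1\le k\le n$ and $\binom n{\le n/4}\le2^{0.82n}$.

## 2. Plain trees, lexicographic trees, and pruning

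Let $P=\{x\in[0,1]^n\mid Ax\ge b\}$. Let $z^*$ be the optimal value of (1), with $z^*=\infty$ if (1) is infeasible, and put

$$Q=\{x\in P\mid c^Tx<z^*\}.$$

This set is invariant under $G$. A node can be closed by its LP relaxation only if that relaxation has no point in $Q$.

Until Section 6, each internal node of a tree branches on one variable that is not yet fixed. Suppose that the path to a node $a$ fixes $x_{j_1},\dots,x_{j_t}$, in this order, to the letters of a word $y$. Write $x|_a=(x_{j_1},\dots,x_{j_t})$ and define

$$K_a=\{x\in[0,1]^n\mid x|_a=y\},$$

$$X_a=\{x\in\{0,1\}^n\mid x|_a=y \text{ and } x^g|_a\preceq y\text{ for all }g\in G\}.$$

Both sets decrease along a path from the root. When $(j_1,\dots,j_t)=(1,\dots,t)$, we also write $X_y$ for $X_a$.

A *plain tree* is a tree with $Q\cap K_a=\emptyset$ at each leaf $a$. Let $\tau_0$ be the least number of leaves of a plain tree.

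A *lexicographic tree* is a tree with $Q\cap\operatorname{conv}X_a=\emptyset$ at each leaf $a$. Let $\tau_{\rm lex}$ be the least number of leaves with $X_a\ne\emptyset$ in such a tree. This model is generous: branching variables are arbitrary, every inequality valid for $X_a$ is available, and leaves discarded by symmetry alone are not counted.

We now recall the algorithm of [13]. A set is a *representative* if its characteristic vector is the lexicographically largest of its images. Let $F_1^a$ be the set of variables fixed to 1 at node $a$. The node is pruned if $F_1^a$ is not a representative. Otherwise the *0-setting* sets to 0 the free variables in the orbit of $f$ under the stabilizer of $F_1^a$, in each of two cases:

(a) $a$ was created by fixing $x_f=0$;

(b) $f$ is the first free index and $F_1^a\cup\{f\}$ is not a representative (this case is applied repeatedly).

If the LP relaxation does not close the node, the algorithm branches on the first free variable.

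Let $y(a)$ be the word formed by the values of the variables preceding the first free one, after any 0-setting at $a$. If no variable is free, it has length $n$. A set $J$ *beats* a word $y$ of length $t$ if the first $t$ entries of some image of $J$ form a word larger than $y$. In that case every superset of $J$ beats every extension of $y$, and

$$\sum_{j\in J}x_j\le|J|-1 \tag{2}$$

is valid for $X_y$.

The isomorphism inequalities separated at $a$ in [13] have the form (2) with $J$ beating $y(a)$. They may be kept for the rest of a depth-first search that visits 1-sons first. The set $J$ then beats the word of every later node, since that word either extends $y(a)$ or is smaller at the first place where the two differ.

A *run* is an execution of this algorithm, with or without isomorphism inequalities, and with no other cuts. (A $G$-invariant family of valid cuts can be included in $Ax\ge b$.) Its *size* $N$ is its number of leaves, pruned ones included, and its gain is $\tau_0/N$.

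**Lemma 1.** *Every run has size at least $\tau_{\rm lex}$.*

*Proof.* Suppose that a set $F$ is not a representative. A larger image of $F$ has the same cardinality, so it first differs from $F$ at an index smaller than $\max F$. Hence $F_1^a$ beats $y(a)$ when $a$ is pruned by isomorphism, and then $X_{y(a)}=\emptyset$.

If $x_j$ is set to 0 at $a$, then $F_1^a\cup\{j\}$ is an image of $F_1^a\cup\{f\}$. It therefore beats the prefix of $y(a)$ of length $f$ in case (a), and of length $f-1$ in case (b). In both cases this length is less than $j$.

Whenever the run skips a variable that was set to 0, insert a branching on that variable and continue in the 0-son. By the previous paragraph, the new 1-sons have $X_y=\emptyset$. The other leaves of the expanded tree have the words $y(a)$, where $a$ is a leaf of the run. All fixings, settings and cuts in force at $a$ are valid for $\operatorname{conv}X_{y(a)}$. As $a$ was pruned or closed, this set misses $Q$. The expanded tree is thus a lexicographic tree. □

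Call a word $y$ of length less than $n$ *open* if $X_y\ne\emptyset$ and some point of $P$ begins with $y$.

**Lemma 2.** *The size of a run is at most one more than the number of open words.*

*Proof.* If the run branches at $a$, then the LP at $a$ is feasible and $F_1^a\in X_{y(a)}$. So $y(a)$ is open. Distinct branching nodes have distinct words. □

*Remark 1.* Below we construct ILPs invariant under a prescribed group $G$. To make $G$ the whole symmetry group, add the redundant constraints $\sum_j j\,x^g_j\ge-M$ for $g\in G$, where $M>0$ and $-M$ differs from all other right-hand sides. A symmetry must permute these constraints. Since the coefficients in each are distinct, it belongs to $G$. This step is understood from now on. □

## 3. Elimination number and upper bound

Let $G$ be a permutation group on a finite set. Pairs $(u_1,v_1),\dots,(u_t,v_t)$ form an *elimination sequence* if the sets

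$$S_0=G,\qquad S_i=\{g\in S_{i-1}\mid g(u_i)\ne v_i\} \tag{3}$$

satisfy $S_0\supsetneq S_1\supsetneq\dots\supsetneq S_t\ne\emptyset$. Thus $\lambda(G)$ is the largest length of an elimination sequence.

*Example 1.* In the symmetric group $\mathrm{Sym}(3)$, the pairs $(1,3)$, $(2,1)$, $(3,2)$, $(1,2)$ leave 4, 3, 2 and 1 permutations. □

The *permutation polytope* $\Delta(G)$ is the convex hull of the permutation matrices of $G$; see [8].

**Proposition 1.**

*(i) $\log|G|\le\lambda(G)\le\dim\Delta(G)\le|G|-1$.*

*(ii) If some point has a trivial stabilizer, then $\lambda(G)=|G|-1$.*

*(iii) $\lambda(\mathrm{Sym}(p))=(p-1)^2$, and no group on $p$ points has a larger value.*

*(iv) For a group on $p$ points, the action on the entries of an $m\times p$ array by column permutations has the same elimination number.*

*Proof.* (i): While two or more permutations remain, pick a point $u$ on which they do not all agree, and let $v$ be the least frequent of the values they take at $u$. At least half of them survive this step, which gives the first inequality. For the second, $\operatorname{conv}S_i$ is a nonempty proper face of $\operatorname{conv}S_{i-1}$, obtained by setting one coordinate to 0. The third is clear.

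(ii): If $u$ is such a point, the pair $(u,g(u))$ deletes only $g$.

(iii): By Birkhoff's theorem, $\Delta(\mathrm{Sym}(p))$ is the set of doubly stochastic matrices. It has dimension $(p-1)^2$, and the upper bound follows from (i). This polytope is defined by equations and nonnegativity constraints. Hence every face of positive dimension has a facet obtained by setting one more coordinate to 0. Descending in this way to a vertex takes $(p-1)^2$ steps.

(iv): A pair of entries in different rows deletes nothing. A pair in the same row acts like the pair of its columns. □

**Theorem 1.** *For every ILP (1) with symmetry group $G$,*

$$\tau_0\le\binom n{\le\lambda(G)}\,\tau_{\rm lex}.$$

*In particular, the gain of every run is at most $\binom n{\le\lambda(G)}$.*

*Proof.* Fix a lexicographic tree. The following procedure reads entries of an unknown $x\in\{0,1\}^n$, never reading an entry twice.

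```
a := root;  S := G;  Z := empty set;
While a is not a leaf do
    j := index of the branching variable at a;
    V := { g(j) : g in S };
    read x_v for all v in V, in increasing order of v;
    If all these entries are 0 then a := 0-son of a;
    else
        a := 1-son of a;
        For each v in V with x_v = 0 do
            add v to Z;
            delete from S all g with g(j) = v;
```

By induction, after each pass through the loop we have $x^g|_a\preceq y$ for all $g\in G$, where $y$ is the word of $a$. Moreover $S$ is nonempty and consists of the $g$ for which equality holds. Thus $x^g\in X_a$ for all $g\in S$.

Consider the decision tree of the procedure, and let $a'$ be one of its leaves. All (0, 1) points of $K_{a'}$ give the same final $a$, $S$ and $Z$. For $g\in S$, the map $x\mapsto x^g$ sends these points into $X_a$, so it sends $K_{a'}$ into $\operatorname{conv}X_a$. Since $Q$ is invariant, $Q\cap K_{a'}=\emptyset$. The decision tree is therefore a plain tree.

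It remains to count its leaves. Each deletion removes at least one permutation, and $S$ never becomes empty. The pairs $(j,v)$ used in the deletions thus form an elimination sequence, and $|Z|\le\lambda(G)$.

The final pair $(a,Z)$ determines the whole execution. Indeed, $a$ tells which son is taken at each step. At a step to a 0-son, all entries indexed by $V$ are 0. At a step to a 1-son, an entry $x_v$ with $v\in V$ is 0 exactly when $v\in Z$. Hence each leaf $a$ with $X_a\ne\emptyset$ accounts for at most $\binom n{\le\lambda(G)}$ leaves $a'$, and the other leaves account for none. The last assertion follows from Lemma 1. □

*Remark 2.* Suppose that $G$ permutes the columns of an $m\times p$ array whose variables are numbered row by row, and apply the procedure to the tree of Lemma 1. The final node $a$ and one element of $S$ determine all rows that were read, except possibly the last. The gain of a run is then at most $2^p|G|$. Larger gains require other numberings. □

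## 4. Examples attaining the bound

**Theorem 2.** *There is an absolute constant $c_0$ with the following property. Let $G$ be a nontrivial permutation group on $p$ points, let $\lambda=\lambda(G)$, and let $m\ge c_0p^6$. Then there are an infeasible ILP on an $m\times p$ array of variables, whose symmetry group is $G$ acting on the columns, and a numbering of the variables, such that every run has gain at least $\frac16\big(\frac m{2\lambda}\big)^\lambda$. For fixed $G$, the number of constraints is polynomial in $m$.*

The idea is as follows. A set $D$ of variables has to be enumerated almost completely, and the pruned tree does this essentially once. A plain tree may first locate one zero in each of $\lambda$ long blocks, but it must then repeat the enumeration for every position of these zeros. If it goes far into $D$ before finding them all, it must repeat another enumeration instead.

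### Variables and witnesses

Fix an elimination sequence of length $\lambda$, with sets $S_i$ as in (3). By maximality, $S_\lambda$ has a single element $g_*$. Replacing each $v_i$ by $g_*^{-1}(v_i)$ replaces $S_i$ by $g_*^{-1}S_i$, so we may assume that $g_*$ is the identity. Then

$$u_i\ne v_i\text{ for all }i,\qquad\text{and each }g\ne\mathrm{id}\text{ has }g(u_i)=v_i\text{ for some }i. \tag{4}$$

Let $\kappa$ be the least positive integer with $2^\kappa\ge400\lambda p\kappa$, so that $\kappa=O(\log p)$. Put

$$r=\Big\lceil\frac m{2\lambda}\Big\rceil,\quad \ell=\lceil\lambda\log m\rceil,\quad L=p\kappa\ell,\quad H=4L,\quad h=3L+\ell .$$

Note that $r^\lambda\le2^\ell$ and $h\le H$. Reserve the following disjoint sets of rows.

- For each $i=1,\dots,\lambda$, take $r$ *test rows* and one *marker row*. Let $T_i$ be the set of variables in column $v_i$ of these test rows.
- For each $i$, take $h$ further rows, and let $C_i$ be the set of their variables in column $v_i$. Put $C=C_1\cup\dots\cup C_\lambda$.
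- Take $H$ further rows and choose one variable in each, with $H/p$ chosen variables in every column. Let $D$ be the set of chosen variables.

This uses at most $m/2+2\lambda+(\lambda+1)H=m/2+O(p^5\log p\log m)$ rows, which is at most $m$ if $c_0$ is large enough.

A vector is *blurred* on a set if two of its entries there equal $1/2$ and the others are 0 or 1. We define vectors called *witnesses*, of types $0,1,\dots,\lambda$. Outside $T_1\cup\dots\cup T_\lambda\cup C\cup D$, all witnesses have the same *default* entries. These are 1 in the test rows, 1 in column $v_i$ of the $i$th marker row, and 0 elsewhere. The remaining entries are arbitrary subject to the table below, and are 0 or 1 outside the blurred set.

| | type 0 | type $j\ge1$ |
|---|---|---|
| $T_1,\dots,T_\lambda$ | exactly one 0 in each | no 0 in $T_j$, exactly one 0 in each of the others |
| $C$ | at most $\ell$ ones | blurred on $C_j$, at most $\ell$ ones in $C\setminus C_j$ |
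| $D$ | blurred | at most $L$ ones |

Number the variables in five consecutive parts:

1. for $i=1,\dots,\lambda$ in turn, the *$i$th block*, which is column $u_i$ of the $i$th set of test rows followed by column $u_i$ of the $i$th marker row;
2. for each $i$, column $u_i$ of the rows containing $C_i$;
3. the set $D$;
4. all other variables in test rows and marker rows;
5. all remaining variables.

### The program

Call a word $y$ *near* a vector $x$ if $d(x,y)<1$. If $x$ is an image of a witness, this means that $y$ agrees with the (0, 1) entries of $x$ that it covers, and that it covers at most one entry $1/2$. Call $y$ *admissible* if it is near some image of a witness. The empty word is admissible, and no word of length $n$ is.

Let $Y$ be the set of admissible words $y$ with $X_y\ne\emptyset$. The ILP has $c=0$ and the constraints

$$d(x^g,y)\ge1 \tag{5}$$

for all $g\in G$ and all inadmissible words $y$ obtained by adding one letter to a word of $Y$.

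**Lemma 3.** *This ILP is invariant under $G$ and infeasible. Every witness lies in $P$, and every open word lies in $Y$.*

*Proof.* Invariance is clear, and witnesses satisfy (5) by the definition of admissibility.

Suppose that $y$ is inadmissible and $X_y\ne\emptyset$. Removing the last letter from the shortest inadmissible prefix of $y$ gives a word of $Y$. So that prefix occurs in (5), and no point of $P$ begins with $y$. This proves the claim on open words.

If the ILP had a feasible solution, its lexicographically largest image would be a feasible word $y$ of length $n$ with $y\in X_y$. This has just been excluded. □

### Size of the pruned tree

**Lemma 4.** *Let $w$ be a witness and $g\in G$. Suppose that either $w$ has type 0 and $g\ne\mathrm{id}$, or $w$ has type $j\ge1$ and $g(u_j)\ne v_j$. Then no word of $Y$ near $w^g$ covers all of parts 1–4.*

*Proof.* For $g'\in G$, consider the $i$th block of $w^{g'}$. If $g'(u_i)\ne v_i$, it is the word $1^r0$. If $g'(u_i)=v_i$, it consists of the entries of $w$ on $T_i$ followed by a 1. It is then larger than $1^r0$ if $w$ has type $i$, and smaller otherwise.

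It follows that some $w^{g'}$ is larger than $w^g$ on part 1. For type 0, take $g'=\mathrm{id}$ and use (4). For type $j$, take $g'\in S_{j-1}\setminus S_j$. Each of the first $j-1$ blocks of $w^{g'}$ is $1^r0$, and hence at least the corresponding block of $w^g$. The $j$th blocks of $w^{g'}$ and $w^g$ are $1^r1$ and $1^r0$.

Now let $y$ be near $w^g$ and cover parts 1–4. Any (0, 1) vector $x$ beginning with $y$ agrees with $w^g$ on all test rows and marker rows. Then $x^{g^{-1}g'}$ agrees with $w^{g'}$ on those rows, so it is larger than $x$ on part 1. Thus $X_y=\emptyset$. □

**Lemma 5.** *$|Y|+1\le3\cdot2^H$.*

*Proof.* We fix a type and an element $g\in G$, and count the words of $Y$ that are near $w^g$ for some witness $w$ of that type. The entries of $w$ on the sets $T_i$ and on the unblurred sets $C_i$ can be chosen in at most

$$E=r^\lambda\binom{\lambda h}{\le\ell}\le2^\ell\Big(\frac{e\lambda H}{\ell}\Big)^\ell=(8e\lambda p\kappa)^\ell$$

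ways. There are $n$ possible lengths for a word of $Y$.

*Type 0 and $g=\mathrm{id}$.* By (4), parts 1 and 2 contain only default entries. The word stops before the end of part 3, on which $w$ is blurred. This gives at most $n+2^H$ words.

*Type 0 and $g\ne\mathrm{id}$.* By Lemma 4, the word lies within parts 1–4. Some column $u$ has $g(u)\ne u$, and $w^g$ is 0 on the $H/p$ variables of $D$ in that column. This gives at most $nE\,2^{H-H/p}$ words.

*Type $j\ge1$ and $g(u_j)=v_j$.* Both entries $1/2$ of $w^g$ lie in part 2, so the word stops before the end of that part. This gives at most $nE\,2^h$ words.

*Type $j\ge1$ and $g(u_j)\ne v_j$.* By Lemma 4, the word lies within parts 1–4. The entries of $w$ on $C_j$ appear in part 5 of $w^g$. This gives at most $nE\binom H{\le L}$ words.

Each of $2^{H-H/p}$, $2^h$ and $\binom H{\le L}$ is at most $2^{H-\kappa\ell}$. This follows from $p\ge2$ and

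$$H/p=4\kappa\ell,\qquad H-h=(p\kappa-1)\ell,\qquad 0.18H=0.72\,p\kappa\ell .$$

Next, $\lambda+1\le2^\ell$ and $n\le m^2\le4^\ell$, and Proposition 1 gives $|G|\le2^\ell$. Hence

$$(\lambda+1)\,|G|\,nE\le(128e\lambda p\kappa)^\ell\le2^{\kappa\ell}.$$

The last three cases, summed over all types and all $g$, therefore contribute at most $2^H$ words. Finally, $n+1\le2^H$. □

### Size of plain trees

**Lemma 6.** *Every plain tree has at least $r^\lambda2^{H-1}$ leaves.*

*Proof.* Here $Q=P$, so a node $a$ is not a leaf if $K_a$ contains a witness. We use the following consequence. Let $B$ be a set of at least two variables that are free at $a$. Suppose that the other free variables can be given (0, 1) values in such a way that every blurred assignment to $B$ completes a witness. Then

$$\text{there are at least }2^{|B|-1}\text{ leaves below }a. \tag{6}$$

To see this, descend from $a$, following the given values outside $B$ and taking both sons at each variable of $B$. No leaf is met until $|B|-1$ variables of $B$ are fixed.

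Choose a random (0, 1) vector $\xi$ with the default entries, with one uniformly placed 0 in each $T_i$, and with uniform bits on $C\cup D$. All choices are independent. Follow $\xi$ from the root, and stop at the first node at which one of these conditions holds:

(α) each $T_i$ contains a variable fixed to 0;

(β) $\ell$ variables of $C$ are fixed;

(γ) $L$ variables of $D$ are fixed.

At each node visited, at most $\ell$ variables of $C$ and at most $L\le H-2$ variables of $D$ are fixed. Keep $\xi$ outside $C\cup D$ and give the free variables of $C$ the value 0. Every blurred assignment to the free variables of $D$ then completes a witness of type 0. In particular, the walk stops before it reaches a leaf.

Let $a$ be a possible stopping node, reached with probability $\pi_a$. Let $q_C$ and $q_D$ be the numbers of fixed variables of $C$ and $D$ at $a$, and let $N_a$ be the number of leaves below $a$. We have $\pi_a\le2^{-q_C-q_D}$, with an additional factor $r^{-\lambda}$ if (α) holds.

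Suppose that (α) or (β) holds. Since $2^\ell\ge r^\lambda$, we get $\pi_a\le r^{-\lambda}2^{-q_D}$ in both cases. Applying (6) to the free variables of $D$ gives

$$N_a\ge2^{H-q_D-1}\ge r^\lambda2^{H-1}\pi_a .$$

Otherwise $q_D=L$, $q_C<\ell$, and some $T_j$ has no variable fixed to 0. Give all of $T_j$ the value 1, and give the free variables of $D$ and of $C\setminus C_j$ the value 0. Keep $\xi$ on the other sets $T_i$ and on the default entries. Every blurred assignment to the free variables of $C_j$ now completes a witness of type $j$. By (6),

$$N_a\ge2^{h-q_C-1}\ge2^{h+L-1}\pi_a=2^{\ell}\,2^{H-1}\pi_a\ge r^\lambda2^{H-1}\pi_a .$$

The stopping nodes have disjoint subtrees, and their probabilities sum to 1. Adding the inequalities proves the lemma. □

*Proof of Theorem 2.* By Lemmas 2, 3 and 5, every run has size at most $3\cdot2^H$. By Lemma 6, its gain is at least $r^\lambda/6$. There are at most $2|G||Y|$ constraints (5), and $H=O(\log m)$ for fixed $G$. □

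Theorems 1 and 2, together with Proposition 1, give the following.

**Corollary 1.** *Let a nontrivial group $G$ permute the $p$ columns of an $m\times p$ array, with $m\ge c_0p^6$ and $\lambda=\lambda(G)$. Over all ILPs with this symmetry group and all numberings, both the largest gain of a run and the largest value of $\tau_0/\tau_{\rm lex}$ lie between $\frac16\big(\frac m{2\lambda}\big)^\lambda$ and $\big(\frac{epm}\lambda\big)^\lambda$. For fixed $p$, they are $\Theta(m^{(p-1)^2})$ for $\mathrm{Sym}(p)$ and $\Theta(m^{p-1})$ for the cyclic shifts of the columns.*

*Remark 3.* The corollary concerns the extreme case over all ILPs with a given group. It makes no claim about particular scheduling models. It also does not cover groups with few orbits on the variables, for which $\lambda$ may exceed $n$ and Theorem 1 then gives only the trivial bound $2^n$. □

## 5. Small groups with exponential gain

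The next example asks for a labelling of the vertices of a graph by integers in which every vertex has a neighbour with a larger label. No such labelling exists. If the group is transitive on the vertices, one may assume that the first vertex has the largest label, and isomorphism pruning finds this argument.

**Theorem 3.** *For infinitely many $k$, there is an infeasible ILP with $n=k(\lceil\log k\rceil+2)$ suitably numbered variables, $O(k^9)$ constraints and a symmetry group of order $k$, such that every run has size $O(k^8)$, while $\tau_0\ge2^{k/192-2}$.*

*Proof.* By [12], there are arbitrarily large groups $\Gamma$ with a connected 6-regular Cayley graph whose second largest eigenvalue is at most $2\sqrt5$. In such a graph, a set $W$ containing at most half of the vertices is left by at least $(3-\sqrt5)|W|$ edges. It therefore has at least $|W|/8$ neighbours outside $W$.

Take a *lower* and an *upper* copy of this graph, and join the two copies of each vertex. The resulting graph is 7-regular and has $k=2|\Gamma|$ vertices. The group $G=\Gamma\times\mathbb Z_2$ acts on it by automorphisms, regularly on the vertices.

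Give each vertex $v$ its own $s=\lceil\log k\rceil+2$ variables, read as the binary digits of a label $z_v$. For each $v$, consider every assignment to the $8s$ variables of $v$ and its neighbours in which no neighbour has a label larger than $z_v$. Exclude it by the linear constraint that these variables have $\ell_1$-distance at least 1 from it. There are at most $k2^{8s}=O(k^9)$ such constraints. The ILP, with $c=0$, is invariant under $G$ and infeasible.

Number first the digits of one vertex $v_0$, starting with the most significant, and then the digits of its neighbours. Let $y$ be a word covering these $8s$ variables. If it gives some neighbour $w$ a larger label than $v_0$, then the element of $G$ sending $v_0$ to $w$ shows that $X_y=\emptyset$. Otherwise $y$ violates a constraint. Thus open words have length less than $8s$. By Lemma 2, a run has size at most $2^{8s}=O(k^8)$.

Now consider a plain tree. Call a label *high* if its two leading digits are 1, and *low* otherwise. There are at least $k$ high labels, and we hand them out consecutively in increasing order. We walk down the tree while maintaining a nonempty connected set $W$ of upper vertices, labels for all vertices outside $W$, and one labelled vertex called the *head*. Some vertices are *marked*. The following properties are preserved.

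1. No variable of a vertex in $W$ is fixed, and the labels agree with all fixed variables.
2. The head has the largest label so far and has a neighbour in $W$. Every other labelled vertex has a labelled neighbour with a larger label.
3. Every upper vertex outside $W$ with a neighbour in $W$ is marked or is the head.

Initially $W$ is the upper copy. Choose a lower vertex as the head, and give high labels to all lower vertices in order of nonincreasing distance from it.

A node with these properties is not a leaf. Indeed, give all variables of $W$ the value $1/2$. A constraint involving a vertex of $W$ holds because $s\ge2$. The other constraints hold by property 2.

If the tree branches on a variable of a labelled vertex, follow its label. If it branches on a variable of $v\in W$, let $W'$ be a largest component of $W\setminus\{v\}$. There are two cases.

- *The head has a neighbour in $W'$.* Choose the son by a fair coin, give $v$ a low label consistent with this choice, and mark $v$.
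- *The head has no neighbour in $W'$.* Then it has one in the connected set $W\setminus W'$. Take a path from the head to $v$ through that set, and give its new vertices the next high labels in order. Make $v$ the head and follow its label.

In both cases, give label 0 to the remaining vertices of $W\setminus W'$, and replace $W$ by $W'$. Property 1 is clear. Property 2 holds because $v$ is adjacent to $W'$ and each vertex with a low label has a high neighbour in the lower copy. For property 3, note that $v$ is the only vertex of $W\setminus W'$ adjacent to $W'$, and that the head changes only when the old head is not adjacent to $W'$.

Stop as soon as $|W|\le k/4$. Deleting a vertex from $W$ leaves at most six components, so at this moment $|W|\ge(k/4-1)/6$. By expansion and property 3, at least $|W|/8-1\ge k/192-2$ vertices are marked. Each mark corresponds to a coin toss, and the stopping node determines all the outcomes. Each stopping node is thus reached with probability at most $2^{-(k/192-2)}$. These nodes have disjoint subtrees, and the bound on $\tau_0$ follows. □

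Here $\lambda(G)=k-1$, so Theorem 1 bounds the gain by $(es)^k=2^{O(k\log\log k)}$. The example is therefore optimal, for its number of variables and its group order, up to a factor $O(\log\log k)$ in the exponent.

## 6. General disjunctions and static inequalities

A pruned node contains an image of a set of variables already shown not to be all 1 in an improving solution. This view of symmetry breaking as the reuse of nogoods is familiar in constraint programming [5], [6]. A plain tree has to prove such a statement again at each use, and this is the source of gains beyond $|G|$. If the competing tree can record these statements, the factor $|G|$ is a valid bound.

**Proposition 2.** *Suppose that a run has size $N$. Then there is a tree with at most $|G|N$ leaves that branches on disjunctions "$\sum_{j\in J}x_j\le|J|-1$ or $\sum_{j\in J}x_j\ge|J|$", and in which no point of $Q$ satisfies the branching constraints of any leaf.*

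*Proof.* Let $a_1,\dots,a_t$ be the leaves of the run that are not pruned by isomorphism, listed in depth-first order with 1-sons first. Put $J_i=F_1^{a_i}$. Then $J_t=\emptyset$, and the other $J_i$ are nonempty.

Suppose that $J$ beats $y(a_i)$. The lexicographically largest image of $J$ lies in $X_y$ for each of its prefixes $y$. In the expanded tree of Lemma 1 it therefore leads to some $a_k$, and $k<i$. Hence $J$ contains an image of $J_k$ for some $k<i$.

Branch successively on all images of $J_1$, then on all images of $J_2$, and so on up to $J_{t-1}$. Always continue in the son that imposes (2). Consider the leaf that imposes $x=1$ on $J_i$, or the last leaf if $i=t$. By the previous paragraph, its constraints imply (2) on $[0,1]^n$ for every $J$ that beats $y(a_i)$. This includes the isomorphism inequalities at $a_i$. It also gives $x_j=0$ for each variable fixed or set to 0 at $a_i$, since $J_i\cup\{j\}$ beats $y(a_i)$. The leaf therefore misses $Q$.

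The inequalities coming from $J_1,\dots,J_{i-1}$ form an invariant family, so the same conclusion holds for all images of $J_i$. □

Theorem 1, for its part, depends on comparing only variables on the path to the current node. A static inequality that compares free variables can save much more, even for a group of order 2.

*Example 2.* Take variables $u,v,u',v'\in\{0,1\}^q$, and let $z$ and $z'$ be the integers with binary digits $u$ and $u'$. For every $y\in\{0,1\}^q$, impose

$$z-z'\le2^{q+1}d(v,y)-1,\qquad z'-z\le2^{q+1}d(v',y)-1 .$$

This ILP is infeasible. Let $G$ be the group of order 2 that exchanges $(u,v)$ with $(u',v')$, made the whole symmetry group as in Remark 1. After adding the symmetry-breaking inequality $z\ge z'$, branching on $v$ gives a tree with $2^q$ leaves.

In a plain tree for the original ILP, follow a uniformly random (0, 1) vector with $u=u'$. If $v$ has a free entry, giving it the value $1/2$ satisfies the first family of constraints. The same holds for $v'$ and the second family. If $u_i$ and $u'_i$ are both free for some $i$, we can make $z-z'$ at most $-1$ or at least $1$, as we choose.

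At a leaf, therefore, either both $v$ and $v'$ are completely fixed, or one of them is and each pair $u_i,u'_i$ contains a fixed variable. Each leaf is reached with probability at most $4^{-q}$, so $\tau_0\ge4^q$. Since $\lambda(G)=1$, Theorem 1 gives $\tau_{\rm lex}\ge4^q/(4q+1)$. On this ILP, one static inequality is exponentially more effective than every lexicographic tree. □
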